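# How strong are correlations in balanced networks with smooth connection profiles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized theory predicts that correlations in strongly recurrent networks are of order $1/N$ unless the connectivity has a feedforward structure. That prediction concerns connection profiles with finitely many Fourier modes. We show that it does not extend to Gaussian or Lorentzian profiles. We study populations of $N$ binary neurons on a ring, with $K$ inputs per population and synapses of order $1/\sqrt K$, started in a balanced state whose Fourier modes are all stable. For generic profile widths we give an explicit exponent $a\ge0$, which depends continuously on the widths. We prove that the largest mode of the correlations is $K^{a+o(1)}/N$ if $a>0$, and at most $N^{-1+o(1)}$ if $a=0$. This holds for $K=N^\gamma$ with $0<\gamma<1/(2+2a)$, at times $1\le t=o(\log N)$. The exponent is positive whenever the narrowest projection joins two different populations. For two classes of fully recurrent circuits we prove the law $K^a/N$ up to constants, on bounded time intervals, until $K^a/N$ reaches a small constant. This yields balanced networks with correlations of order one in which $K$ is an arbitrarily small power of $N$. The Lorentzian class is open in the couplings, inputs and widths. The proofs treat the nonlinear microscopic dynamics on a quenched random graph with Poisson numbers of contacts. They also cover 0/1 connections when $K\le N^{1/4}$.

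## I. Introduction

Pairwise correlations are among the most frequently measured features of cortical activity, and their reported size varies widely [1]. A theory of recurrent networks should identify the properties of the wiring that set this size.

The standard setting is the balanced network of van Vreeswijk and Sompolinsky [2]. Each neuron has about $K$ inputs of strength $1/\sqrt K$, and feedback cancels the large mean input. In unstructured networks, feedback also cancels the effect of shared inputs, leaving average correlations of order $1/N$ [3,4].

Darshan, van Vreeswijk and Hansel [5] asked which architectures escape this cancellation. They linearized the dynamics of networks on a ring. They found that a Fourier mode of the correlations is $O(1/N)$ unless its interaction matrix contains a feedforward Jordan block, and that a block of size $P$ gives $K^{P-1}/N$. Such blocks require exact zeros or tuned couplings in the modulated part of the connectivity.

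They left two problems open. The first is the scaling for profiles with infinitely many modes, such as the Gaussian profiles commonly used in cortical models [6,7]. The second is the regime of order-one correlations, where their linearization is no longer justified.

Here we solve the first problem for Gaussian, Lorentzian and intermediate profiles, for stable networks with generic widths and $K$ below an explicit power of $N$. Every fixed mode is weakly correlated, but a mode whose wavenumber grows with $K$ can be amplified by a power of $K$. We then construct fully recurrent networks that reach order-one correlations, on bounded time intervals, while remaining balanced. We assume no closure or linearization.

Sections II and III define the model and give an exact equation for its modes. Section IV describes two-population networks. Section V states the general scaling theorem, and Section VI applies it. Section VII treats order-one correlations. The proofs are in the Appendices.

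## II. The network model

### A. Architecture

There are $D\ge2$ populations of $N$ neurons. Neuron $(i,\alpha)$ sits at $\theta_i=2\pi i/N$. We write $v^{(n)}=N^{-1}\sum_jv_je^{-\mathrm in\theta_j}$, with $n\in\mathbb Z/N\mathbb Z$ represented by $-N/2<n\le N/2$.

The numbers of contacts $\Lambda^{\alpha\beta}_{ij}$ from $(j,\beta)$ to $(i,\alpha)$ are independent Poisson variables, fixed in time, with means

$$P_{ij}^{\alpha\beta}=\frac KN f_{\alpha\beta}(\theta_i-\theta_j),\qquad f^{(n)}_{\alpha\beta}=e^{-s_{\alpha\beta}|n|^p/2}.\tag{1}$$

Here $1\le p\le2$, and $s_{\alpha\beta}>0$ is the *width* of the projection $\beta\to\alpha$. Up to an error exponentially small in $N$, the profile is a wrapped symmetric stable density. It is Gaussian with variance $s_{\alpha\beta}$ for $p=2$ and Lorentzian for $p=1$. For large $N$ it is uniformly Lipschitz and bounded away from zero.

Each contact has strength $J_{\alpha\beta}/\sqrt K$. A projection is present if $J_{\alpha\beta}\neq0$. When $K\le N^{1/4}$, both theorems also hold for Bernoulli contacts with the same means, as used in [5] (Appendix D).

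### B. Single neuron dynamics

Neuron $(i,\alpha)$ has state $S_i^\alpha\in\{0,1\}$ and input

$$h_i^\alpha=\frac1{\sqrt K}\sum_{\beta,j}J_{\alpha\beta}\Lambda^{\alpha\beta}_{ij}S_j^\beta+\sqrt K I_\alpha .$$

At the rings of an independent Poisson clock of rate one, its state is set to $\Theta_i^\alpha=\mathbf 1\{h_i^\alpha\ge\vartheta_\alpha\}$.

All parameters other than $N$ and $K$ are fixed. Throughout, $N$ is large and $N^{\gamma_0}\le K\le N$ for a fixed $\gamma_0>0$. Positive constants $c,C$ do not depend on $N$, $K$ or $n$. We write $\|\cdot\|_q$ for the $L^q$ norm over all the randomness.

## III. Spatio-temporal fluctuations of the activity

### A. The balanced state

We assume that $J$ is invertible and that $m^0=-J^{-1}I$ lies in $(0,1)^D$. Let $\Phi$ be the standard normal distribution function, and define the gains by

$$g_\alpha=\frac{\Phi'(\Phi^{-1}(m^0_\alpha))}{\sigma_\alpha},\qquad \sigma_\alpha^2=\sum_\beta J_{\alpha\beta}^2m^0_\beta .$$

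We call the network **stable** if, for every integer $n$, all eigenvalues of $(g_\alpha J_{\alpha\beta}e^{-s_{\alpha\beta}|n|^p/2})$ have negative real part. A stable network has no feedforward block in the sense of [5], in any mode.

Let $F_\alpha(\mu)$ be the probability that $K^{-1/2}\sum_\beta J_{\alpha\beta}y_\beta+\sqrt KI_\alpha\ge\vartheta_\alpha$, where the $y_\beta$ are independent Poisson variables with means $\mu_\beta$.

**Lemma 1.** *There are rates $m=m^0+O(K^{-1/2})$ such that*

$$F_\alpha(Km+\sqrt Kz)=m_\alpha+\sum_\beta B_{\alpha\beta}z_\beta+Q_\alpha(z).\tag{2}$$

*Here $B_{\alpha\beta}\to g_\alpha J_{\alpha\beta}$ as $K\to\infty$, and $B_{\alpha\beta}=0$ if $J_{\alpha\beta}=0$. The power series $Q_\alpha$ starts at degree two, and its coefficients have absolute sum at most $C$. For $z\in[-1,1]^D$, the left side of (2) lies in $[c,1-c]$.*

The initial states are independent of each other and of $\Lambda$, with means $m_\alpha$.

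### B. Pairwise correlations

For $\Delta\ne0$, let $C_\alpha(\Delta,t)$ be the covariance $\operatorname{Cov}(S_i^\alpha(t),S_j^\alpha(t)\mid\Lambda)$ at separation $\theta_i-\theta_j=\Delta$, averaged over $\Lambda$. Set $C_\alpha(0,t)=0$. With $X^{(n)}_\alpha=(S^\alpha-m_\alpha)^{(n)}$,

$$C^{(n)}_\alpha(t)=\mathbb E\operatorname{Var}\big(X_\alpha^{(n)}(t)\mid\Lambda\big)-\frac{A_\alpha(t)}N,\tag{3}$$

where $A_\alpha\le1/4$ is the mean single-neuron variance. We measure the strength of correlations by

$$\|C_\alpha(t)\|=\max_n|C^{(n)}_\alpha(t)|.$$

The average of $|C_\alpha(\Delta,t)|$ over $\Delta$ is at least $\|C_\alpha(t)\|$. Conversely, the profile smoothed to $N^{o(1)}$ modes is at most $N^{o(1)}\|C_\alpha(t)\|$ in absolute value.

### C. An exact equation for the modes

Define $z_{\alpha\beta}$ by $z^{(n)}_{\alpha\beta}=\sqrt Kf^{(n)}_{\alpha\beta}X^{(n)}_\beta$, so that

$$\sum_jP_{ij}^{\alpha\beta}S_j^\beta=Km_\beta+\sqrt Kz_{\alpha\beta}(\theta_i).$$

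Write $z_\alpha=(z_{\alpha\beta})_\beta$ and

$$\xi_\alpha(\theta_i)=\Theta_i^\alpha-F_\alpha\big(Km+\sqrt Kz_\alpha(\theta_i)\big).$$

We have $dS_i^\alpha=(\Theta_i^\alpha-S_i^\alpha)dt+dM_i^\alpha$. Given $\Lambda$, the $M_i^\alpha$ are orthogonal martingales with variance rates $\mathbf 1\{\Theta_i^\alpha\ne S_i^\alpha\}$. Therefore

$$dX^{(n)}=\big[(\mathcal J^{(n)}-1)X^{(n)}+Q^{(n)}+\xi^{(n)}\big]dt+dM^{(n)}.\tag{4}$$

Here $\mathcal J^{(n)}_{\alpha\beta}=\sqrt KB_{\alpha\beta}f^{(n)}_{\alpha\beta}$, and $Q^{(n)}_\alpha$ is the $n$th mode of $Q_\alpha(z_\alpha)$. The propagator of (4) is $R^{(n)}(t)=e^{t(\mathcal J^{(n)}-1)}$.

The term $\xi$ is the error made by pretending that the connections are redrawn at each instant. It is the main difficulty, because the current state depends on those same connections.

**Lemma 2.** *Let $\tau$ be a stopping time of the activity before which $\sum_n|z_{\alpha\beta}^{(n)}|\le1$ for all $\alpha,\beta$. Fix $\alpha$, and let $L\ge1$ be a deterministic bound on $\max_\beta\sum_n|n||z^{(n)}_{\alpha\beta}|$ before $\tau$. For fixed $q\ge2$, all $n$, and $0\le t\le t+h\le T$:*

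1. $\|\xi_\alpha^{(n)}(t)\mathbf 1_{t<\tau}\|_q\le Ce^{CT}L\log N/\sqrt N$.
2. $\big\|\int_t^{t+h}\xi^{(n)}_\alpha(u)\mathbf 1_{u<\tau}\,du\big\|_q\le C_TLh^{3/4}/\sqrt N$, *for fixed $T$.*
3. $\mathbb P(\Theta_i^\alpha(t)\ne S_i^\alpha(t))\ge c\,[e^{-T}-\mathbb P(\tau\le T)]$.

One can always take $L=C\log N$, since $|z^{(n)}_{\alpha\beta}|\le\sqrt Kf^{(n)}_{\alpha\beta}$ makes the modes $|n|>C\log N$ negligible. Both lemmas are proved in Appendix A.

## IV. Correlations in two-population networks

Take one excitatory and one inhibitory population, with all four projections present. The trace and determinant show that the network is stable exactly when its mode $n=0$ is stable and

$$s_{II}\le s_{EE},\qquad s_{EI}+s_{IE}\le s_{EE}+s_{II}.\tag{5}$$

Let $s_*=\min\{s_{II},(s_{EI}+s_{IE})/2\}$. Suppose that the widths are generic in the sense of Section V, that $K=N^\gamma$ with $0<\gamma\le1/4$, and that $1\le t=o(\log N)$. We show in Section VI that $N^{-1}+\|C_\alpha(t)\|=K^{a_\alpha+o(1)}/N$, with

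$$a_E=\Big(1-\frac{s_{EI}}{s_*}\Big)_+,\qquad a_I=\Big(1-\frac{s_{IE}}{s_*}\Big)_+ .\tag{6}$$

For example, let the Gaussian projection $I\to E$ have about half the standard deviation of $I\to I$, and let the excitatory projections have about twice that of $I\to I$. Then $a_E$ is close to $3/4$.

The mechanism is as follows. At $|n|^p=x\log K$, a projection of width $s$ has gain of order $K^{(1-xs)/2}$. At $x=1/s_*$ no feedback loop has large gain, but any projection narrower than $s_*$ still does. The network thus behaves as a feedforward circuit at a wavenumber that moves with $K$.

## V. Scaling correlation theorem

Consider the directed graph whose vertices are the populations and whose edges $e$ are the projections that are present. We call the widths **generic** if they satisfy no nontrivial relation $\sum_ek_es_e=0$ with integers $|k_e|\le D$. This excludes finitely many hyperplanes.

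A *loop* is a simple directed cycle, possibly a self-connection. We use two families of subgraphs:

- $\mathcal L$ consists of the unions of vertex-disjoint loops, including the empty union.
- $\mathcal P_\alpha$ consists of the unions of a simple path ending at $\alpha$, possibly of length zero, with a member of $\mathcal L$ that avoids the path.

Define

$$W_x(H)=\sum_{e\in H}(1-xs_e),\qquad a_\alpha=\max_{x\ge0}\Big[\max_{H\in\mathcal P_\alpha}W_x(H)-\max_{H\in\mathcal L}W_x(H)\Big],\tag{7}$$

and let $a=\max_\alpha a_\alpha$. The bracket vanishes for $x\ge1/\min_es_e$. Hence $a_\alpha$ is nonnegative and continuous in the widths.

**Correlation Theorem 1.** *Consider a stable network with generic widths. Let $K=N^\gamma$ with $0<\gamma<1/(2+2a)$, and let $1\le t=o(\log N)$. Then, for every population $\alpha$,*

$$\frac1N+\|C_\alpha(t)\|=\frac{K^{a_\alpha+o(1)}}N .$$

*For each fixed $n$, however, $|C_\alpha^{(n)}(t)|\le N^{-1+o(1)}$.*

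A *matching* is a set of projections with distinct sources and distinct targets.

**Corollary.** *Under the same assumptions, correlations are at most $N^{-1+o(1)}$ in every population if and only if, for each $k\le D$, the matching of size $k$ with the smallest total width is a union of loops.*

The proofs are in Appendix B.

## VI. Applications of the correlation theorem

### A. Two populations

By (5),

$$\max_{\mathcal L}W_x=\max\{0,\ 1-xs_{II},\ 2-x(s_{EI}+s_{IE})\}.$$

This is at least $(1-xs_*)_+$, and it vanishes at $x=1/s_*$. The only member of $\mathcal P_E$ that is not a union of loops is the edge $I\to E$. If $s_{EI}<s_*$, the function $1-xs_{EI}-(1-xs_*)_+$ is largest at $x=1/s_*$. Otherwise it is never positive. This gives $a_E$ in (6), and the same argument gives $a_I$.

### B. Three populations or more

Let $s_*$ be the smallest mean width of a loop. Setting $x=1/s_*$ in (7) gives, for every simple path ending at $\alpha$,

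$$a_\alpha\ge\sum_{e\in\text{path}}\Big(1-\frac{s_e}{s_*}\Big).$$

In particular, $a>0$ whenever the narrowest projection joins two different populations. If the path visits $P$ populations and its ratios $s_e/s_*$ tend to zero, the bound tends to the exponent $P-1$ of [5].

## VII. Scaling of the number of inputs and correlations of order one

We now follow the growth of the correlations until they are of order one. Let populations $1,\dots,D-1$ be inhibitory and population $D$ excitatory, with $D\ge3$. We require the following *principal* projections to be present: $\alpha\to\alpha$ and $\alpha\to\alpha+1$ for $\alpha<D$, and $D\to D-1$. Define the loop widths

$$\ell_\alpha=s_{\alpha\alpha}\quad(\alpha<D),\qquad \ell=\ell_{D-1},\qquad \ell_D=s_{D,D-1}+s_{D-1,D}-\ell,$$

and set

$$r_\alpha=\frac{s_{\alpha+1,\alpha}}\ell,\qquad a=\sum_{\alpha<D}(1-r_\alpha),\qquad n_*=\Big(\frac{\log K}\ell\Big)^{1/p}.$$

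All other projections are *broad*, meaning that their widths exceed $2\sum_\alpha\ell_\alpha$. They may have any strengths compatible with stability. We consider two classes.

- **Lorentzian:** $p=1$, the $\ell_\alpha$ are distinct, $\ell$ is the smallest of them, and $\sum_\alpha r_\alpha<1$.
- **Gaussian:** $p=2$, all $\ell_\alpha$ are equal, $1/3<r_\alpha<1$, and $a>2$. We take $K$ and $N$ such that $n_*$ is an integer dividing $N$.

Both classes contain stable networks with all $D^2$ projections present. The stable, fully connected Lorentzian networks form an open set of couplings, inputs and widths (Appendix C1). As $D$ varies, every noninteger $a>1$ occurs in the Lorentzian class, and every $a>2$ occurs in the Gaussian class.

**Correlation Theorem 2.** *Consider a stable network in either class, and fix $T\ge1$ and $\gamma_0>0$. There are $\kappa,c,C>0$ such that, for large $N$, $K\ge N^{\gamma_0}$, $K^a\le\kappa N$ and $1\le t\le T$,*

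$$c\,\frac{K^a}N\le C_D^{(\lceil n_*\rceil)}(t)\le\|C_D(t)\|\le C\,\frac{K^a}N .$$

*Moreover, there is an event $\mathcal B$ of probability at least $1-CK^a/N$ on which $|z_{\alpha\beta}|\le1$ everywhere throughout $[0,T]$. Every neuron satisfies $\mathbb E[h_i^\alpha(t)^2\mathbf 1_{\mathcal B}]\le C$.*

The proof is in Appendix C. Holding $K^a/N$ near a small constant gives excitatory correlations bounded away from zero as $N\to\infty$. With probability close to one the network remains balanced, so that net inputs are of order one although their components are of order $\sqrt K$.

Here $K\asymp N^{1/a}$, which is an arbitrarily small power of $N$ when there are enough populations. For $a>2$, the probability that two given neurons share even one presynaptic neuron tends to zero.

## VIII. Discussion

### A. Main results

In the range covered by Theorem 1, the correlation exponent of a stable network depends on which projections exist and on their widths. The coupling strengths matter only through the existence and stability of the balanced state. Theorem 2 shows that order-one correlations can coexist with balance when no Fourier mode has a feedforward block.

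### B. Generality of the results

We define correlations across trials in a fixed network. The lower bounds are proved for the variance conditional on the entire past up to a time $t-h$ with $h\le1$. They therefore describe newly generated fluctuations. They also bound the mean square change of the mode between times $t-1$ and $t$ in a single trial.

The theorems do not describe the stationary distribution, and the constants in Theorem 2 depend on $T$. We do not claim that the range of $\gamma$ in Theorem 1 is optimal. The Gaussian class in Theorem 2 requires equal loop widths and special values of $K$, whereas the Lorentzian class requires neither.

### C. Relation to previous works

The model and the idea of amplification by effective feedforward structure come from [5]. The closest antecedent of our mechanism is the work of Rosenbaum et al. [7]. Using mean-field and linear-response arguments, they showed that recurrent input cannot cancel the correlations induced by an external layer whose projections are narrower than the recurrent ones. Related stability conditions and the amplification of mean responses appear in [6,8]. Amplification by non-normal connectivity was studied in [9,10]. We add the exponent (7), the matching criterion, and proofs for the microscopic network.

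Order-one correlations or collective fluctuations have been obtained from correlated external input [11], correlated wiring [12], and neurons with macroscopic out-degree [13]. Theorem 2 uses constant input and independent connections. MacLaurin and Vilanova [14] proved a hydrodynamic limit for a different balanced model with all-to-all connections.

Several tools are borrowed. The expansion of a resolvent in paths and loops is Mason's rule [15]. Our use of Newton polygons and assignments follows min-plus perturbation theory [16]. Conditioning the disorder on the observed dynamics is in the spirit of [17], and the principle that few-bit answers create little bias is familiar from adaptive data analysis [18]. The first bound in (A5) is a Poisson version of the noise stability of threshold functions [19].

### D. Directions for future work

The regime $K^a\gg N$, long times and two-dimensional networks remain open. It is also not known whether the coupling between modes can invalidate the law $K^a/N$, in a general Gaussian architecture, before correlations become of order one.

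## References

1. M. R. Cohen and A. Kohn, Nat. Neurosci. **14**, 811 (2011).
2. C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); Neural Comput. **10**, 1321 (1998).
3. A. Renart et al., Science **327**, 587 (2010).
4. M. Helias, T. Tetzlaff and M. Diesmann, PLoS Comput. Biol. **10**, e1003428 (2014).
5. R. Darshan, C. van Vreeswijk and D. Hansel, arXiv:1803.00643; Phys. Rev. X **8**, 031072 (2018).
6. R. Rosenbaum and B. Doiron, Phys. Rev. X **4**, 021039 (2014).
7. R. Rosenbaum, M. A. Smith, A. Kohn, J. E. Rubin and B. Doiron, Nat. Neurosci. **20**, 107 (2017).
8. C. Ebsch and R. Rosenbaum, PLoS Comput. Biol. **14**, e1006048 (2018).
9. B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).
10. G. Hennequin, T. P. Vogels and W. Gerstner, Phys. Rev. E **86**, 011909 (2012).
11. C. Baker, C. Ebsch, I. Lampl and R. Rosenbaum, Phys. Rev. E **99**, 052414 (2019).
12. R. Darshan, W. E. Wood, S. Peters, A. Leblois and D. Hansel, Nat. Commun. **8**, 15415 (2017).
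13. F. Farkhooi and W. Stannat, Phys. Rev. Lett. **119**, 208301 (2017).
14. J. MacLaurin and P. Vilanova, arXiv:2412.17273.
15. S. J. Mason, Proc. IRE **44**, 920 (1956).
16. M. Akian, R. Bapat and S. Gaubert, arXiv:math/0402090; arXiv:1601.00438.
17. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
18. G. Blanc, arXiv:2302.08661.
19. Y. Peres, arXiv:math/0412377.
20. D. L. Burkholder, Ann. Probab. **1**, 19 (1973); Astérisque **157–158**, 75 (1988).

## Appendix A: The quenched noise

### 1. Proof of Lemma 1

The orthonormal Charlier polynomials $\Pi_k$ for the Poisson law of mean $\mu$ are defined by

$$e^{-w\sqrt\mu}\Big(1+\frac w{\sqrt\mu}\Big)^y=\sum_{k\ge0}\Pi_k(y;\mu)\frac{w^k}{\sqrt{k!}}.\tag{A1}$$

The left side is the likelihood ratio for changing the mean to $\mu+w\sqrt\mu$. For complex $w$, its second absolute moment is $e^{|w|^2}$. Hence $z\mapsto F_\alpha(Km^0+\sqrt Kz)$ is entire and is bounded on compact sets uniformly in $K$.

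By the central limit theorem and Vitali's theorem, it converges locally uniformly to $\Phi(((Jz)_\alpha-\vartheta_\alpha)/\sigma_\alpha)$. This limiting map takes the value $m^0$ at one point, where its Jacobian is the invertible matrix $(g_\alpha J_{\alpha\beta})$. Therefore the equation $F(Km^0+\sqrt Kz)=m^0+z/\sqrt K$ has a solution converging to that point. Take $m=m^0+z/\sqrt K$. The remaining claims follow from the convergence and Cauchy's estimates. ∎

### 2. What the activity reveals about the connectivity

Let $\mathcal F_l$ record the initial state, all clocks on $[0,T]$, and the outcomes of the first $l$ updates. Write $\mathbb E_l$ for the corresponding conditional expectation. A neuron's *row* is its vector of incoming contact numbers.

Each update reveals the value of a known binary function of one row. By induction, the rows are independent given $\mathcal F_l$. Row $i$ has its original law $\pi_i$, conditioned on the set $A_i^l$ of rows consistent with that neuron's outcomes.

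In particular, a neuron that has not been updated still has row law $\pi_i$. Before $\tau$, Lemma 1 shows that its $\Theta_i$ differs from its state with conditional probability at least $c$. This proves part 3 of Lemma 2.

Fix the population $\alpha$. Products of Charlier polynomials form an orthonormal basis of $L^2(\pi_i)$. Taking coefficients gives a unitary map $U_i$ onto the common space $\mathcal H=\ell^2(\mathbb N^{DN})$.

**Lemma 3.** *Let $\psi_i$ be functions of a row that are determined by the record up to time $T$. Suppose that $|\psi_i|\le b$, and that $\|U_i\psi_i-U_{i'}\psi_{i'}\|\le w(\delta)$ whenever $|i-i'|\le\delta N$, with $b$ and $w$ deterministic. For deterministic $|e_i|\le1$ and fixed $q\ge2$,*

$$\Big\|\frac1N\sum_ie_i\big(\psi_i(\Lambda_i)-\pi_i\psi_i\big)\Big\|_q\le\frac{Ce^{CT}}{\sqrt N}\Big(b+\sum_{0\le j\le\log_2N}2^{j/2}w(2^{-j})\Big).$$

*Proof.* Put $\rho_i^l=\mathbf 1_{A_i^l}/\pi_i(A^l_i)$, and omit the superscript for final values. Given the record, the variables $\psi_i(\Lambda_i)-\langle\rho_i,\psi_i\rangle$ are independent, centered and bounded by $2b$. They contribute at most $Cb/\sqrt N$. It remains to bound $\sum_ie_i\langle\rho_i-1,\psi_i\rangle$.

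Each $\rho_i^l$ is a martingale in $L^2(\pi_i)$. Its increment $d_l$ at an update of neuron $i$ satisfies

$$\|d_l\|_{L^1(\pi_i)}\le2,\qquad\|d_l\|_{L^2(\pi_i)}^2=\frac1{\pi_i(A_i^l)}-\frac1{\pi_i(A_i^{l-1})}.\tag{A2}$$

An update splits $A_i^{l-1}$ into at most two parts, so it at most doubles $1/\pi_i(A_i^{l-1})$ in conditional expectation. Let $\nu_i$ be the number of updates of neuron $i$, and put $\chi_i=\min\{1,1/(N\pi_i(A_i))\}$. For any set $V$ of neurons,

$$\mathbb E_0\prod_{i\in V}\chi_i\le\prod_{i\in V}\frac{2^{\nu_i}}N .$$

Expanding integer powers of $\Sigma=\sum_i\nu_i\chi_i$ and using $\chi_i\le1$ gives $\|\Sigma\|_q\le Ce^{CT}$.

We use two standard martingale inequalities [20]. For nonnegative variables $b_l$ and adapted Hilbert-valued variables $x_l$,

$$\Big\|\sum_l\mathbb E_{l-1}b_l\Big\|_q\le q\Big\|\sum_lb_l\Big\|_q,\qquad\Big\|\sum_l(x_l-\mathbb E_{l-1}x_l)\Big\|_q\le C\Big\|\Big(\sum_l\|x_l\|^2\Big)^{1/2}\Big\|_q.\tag{A3}$$

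Call an update *rare* if its new set has probability below $1/N$. Split $d_l$ into its rare and non-rare parts, and subtract from each its conditional mean. There are at most $\Sigma$ rare updates. By (A2) and (A3), the rare parts contribute at most $Ce^{CT}b$ to the $L^q$ norm of the sum.

Let $G_i\in\mathcal H$ be the image under $U_i$ of the sum of the centered non-rare parts for neuron $i$. By telescoping (A2), the squared norms of all non-rare increments sum to at most $N\Sigma$. For any deterministic partition into blocks $V$, applying (A3) in $\bigoplus_V\mathcal H$ gives

$$\Big\|\Big(\sum_V\Big\|\sum_{i\in V}e_iG_i\Big\|^2\Big)^{1/2}\Big\|_q\le Ce^{CT}\sqrt N .$$

Finally, take the nested dyadic partitions of $\{1,\dots,N\}$ and choose a representative in each block. Telescope $U_i\psi_i$ along the representatives of the blocks containing $i$. The root contributes at most $Ce^{CT}b\sqrt N$. By Cauchy–Schwarz, the passage from level $j$ to level $j+1$ contributes at most $Ce^{CT}2^{j/2}w(2^{-j})\sqrt N$. ∎

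### 3. Regularity of the response in space

Fix a configuration occurring before $\tau$. The response of a neuron in population $\alpha$ is a function $\psi$ of its row. It has the form $\psi=G(y)$, where $y_\beta=\sum_j\Lambda_{ij}^{\alpha\beta}S_j^\beta$ and $G$ is the indicator of a half-space. Under $\pi_i$, the $y_\beta$ are independent Poisson variables with means

$$\mu_{i\beta}=Km_\beta+\sqrt Kz_{\alpha\beta}(\theta_i)\asymp K.$$

Define the unit vectors $v_{i\beta}=\big(S_j^\beta(P_{ij}^{\alpha\beta}/\mu_{i\beta})^{1/2}\big)_j$. Factoring (A1) over presynaptic neurons gives

$$\Psi_i:=U_i\psi=\sum_{\mathbf k\in\mathbb N^D}c_{\mathbf k}(\mu_i)\bigotimes_\beta v_{i\beta}^{\otimes k_\beta},\qquad c_{\mathbf k}(\mu)=\frac{\mu^{\mathbf k/2}\partial^{\mathbf k}F_\alpha(\mu)}{\sqrt{\mathbf k!}}.\tag{A4}$$

Terms with different $\mathbf k$ are orthogonal, and $\langle v^{\otimes k},v'^{\otimes k}\rangle=\langle v,v'\rangle^k$. Split $\Psi_i$ at total degree $k\ge1$. We claim that, for $|i-i'|\le\delta N$,

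$$\|\Psi_i^{>k}\|\le Ck^{-1/4},\qquad\|\Psi_i^{\le k}-\Psi_{i'}^{\le k}\|\le CLk^{1/4}\delta.\tag{A5}$$

For the first bound we may assume $k\ge2$. Obtain $y'$ from $y$ by resampling, in each coordinate, a Poisson summand of mean $\mu_\beta/k$. By (A1),

$$\mathbb P(G(y)\ne G(y'))=2\sum_{\mathbf k}c_{\mathbf k}^2\big[1-(1-1/k)^{|\mathbf k|}\big].$$

Passing from $y$ to $y'$ takes $O(\sqrt{K/k})$ unit steps on average. Given the other variables, a step in coordinate $\beta$ changes $G$ for at most one value of the common Poisson summand in that coordinate. This has probability $O(K^{-1/2})$. The displayed probability is therefore $O(k^{-1/2})$, which proves the first bound.

Summation by parts now gives

$$\sum_{|\mathbf k|\le k}|\mathbf k|c_{\mathbf k}^2\le C\sqrt k.\tag{A6}$$

We also have $K^{-1}\sum_{|\mathbf k|\le k}k_\beta^2c_{\mathbf k}^2\le C\sqrt k$. For $k\le K$ this follows from (A6). For $k>K$, combine (A6) with Parseval's identity for the second difference of $G$:

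$$\sum_{\mathbf k}k_\beta(k_\beta-1)c_{\mathbf k}^2=\mu_\beta^2\,\mathbb E(\nabla_\beta^2G)^2\le CK^{3/2}.$$

Differentiating (A4) gives

$$\sqrt{\mu_\beta}\,\partial_{\mu_\beta}c_{\mathbf k}=\sqrt{k_\beta+1}\,c_{\mathbf k+\mathbf e_\beta}+\frac{k_\beta}{2\sqrt{\mu_\beta}}c_{\mathbf k}.$$

The $\ell^2$ norm of the right side over $|\mathbf k|\le k$ is thus at most $Ck^{1/4}$, uniformly for $\mu\asymp K$. Since $|\mu_i-\mu_{i'}|\le C\sqrt KL\delta$, changing the coefficients in (A4) costs at most $CLk^{1/4}\delta$.

Because $\log f_{\alpha\beta}$ is Lipschitz, $\|v_{i\beta}-v_{i'\beta}\|\le C\delta$. The corresponding tensors have squared distance at most $C|\mathbf k|\delta^2$. By (A6), changing the tensors costs at most $Ck^{1/4}\delta$. This proves (A5).

### 4. Proof of Lemma 2

Taking $k=\delta^{-2}$ in (A5) gives $w(\delta)=CL\delta^{1/2}$. Lemma 3, applied to the response at time $t$ multiplied by $\mathbf 1_{t<\tau}$, proves part 1.

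To remove the logarithm in part 2, we use the fact that the configuration keeps changing. Constants may now depend on $T$. Divide time into cells of length $N^{-1/4}/3$. With probability $1-O(e^{-N^c})$, each full cell contains the updates of at least $cN^{3/4}$ neurons of each population that update only once in $[0,T]$. Before $\tau$, each such update flips the state with conditional probability at least $c$.

Azuma's inequality therefore gives an event $\mathcal E$, determined by the record and of probability $1-O(e^{-N^c})$, with the following property. If $u,u'<\tau\wedge T$ and $|u-u'|\ge N^{-1/4}$, then at least $cN|u-u'|$ neurons of each population have different states at $u$ and $u'$. For such times,

$$0\le\langle v_{i\beta}(u),v_{i\beta}(u')\rangle\le e^{-c|u-u'|}.$$

Put $\bar\Psi_i=\mathbf 1_{\mathcal E}\int_t^{t+h}\mathbf 1_{u<\tau}\Psi_i(u)\,du$. Expanding the squared norm and using (A4) and (A5),

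$$\|\bar\Psi_i^{>k}\|^2\le Ch\,k^{-1/2}\big(k^{-1}+N^{-1/4}\big).$$

Let $\eta=\max\{\delta,N^{-1/4}\}^{1/4}$ and $k=\eta^4/\delta^2\ge1/\delta$. Together with the second bound in (A5), this gives $\|\bar\Psi_i-\bar\Psi_{i'}\|\le CL\delta^{1/2}h^{1/2}\eta$. The bound $CL\delta^{1/2}h$ also holds, as in part 1. Their geometric mean is

$$w(\delta)=CL\delta^{1/2}h^{3/4}\eta^{1/2}.$$

The dyadic sum in Lemma 3 is now at most $CLh^{3/4}$. On $\mathcal E^c$ the integral of $\xi$ is at most $h$ in absolute value, so that event is negligible. ∎

## Appendix B: Proof of Correlation Theorem 1

### 1. The propagator

**Lemma 4.** *For a stable network with generic widths,*

$$|R^{(n)}_{\alpha\beta}(t)|\le Ce^tK^{a_\alpha/2}\quad\text{for all }n\text{ and }t\ge0.\tag{B1}$$

*For fixed $n$, $R^{(n)}(t)$ is bounded uniformly in $K$ and $t$. If $a_\alpha>0$ and $\eta>0$ is fixed, there are $n$ and $\beta$ such that*

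$$\int_0^{N^{-\eta}}|R^{(n)}_{\alpha\beta}(t)|\,dt\ge K^{a_\alpha/2}N^{-(2D+1)\eta}.\tag{B2}$$

*Proof.* Write $\varepsilon=e^{-|n|^p/2}$, so that $\mathcal J^{(n)}$ has entries $\sqrt KB_e\varepsilon^{s_e}$.

*Stability at finite $K$.* By the Routh–Hurwitz criterion, a real matrix is stable exactly when its $D$ Hurwitz determinants are positive. Each is a polynomial of degree at most $D$ in each matrix entry. By genericity, its distinct monomials carry distinct powers of $\varepsilon$. For $|n|>n_0$, its sign is therefore that of one monomial, uniformly for $B$ near $(g_\alpha J_{\alpha\beta})$.

Thus $\mathcal J^{(n)}$ is stable for $|n|>n_0$. For any fixed $n$, continuity gives

$$\|R^{(n)}(t)\|\le C_ne^{-c_n\sqrt Kt}.\tag{B3}$$

It remains to consider $|n|>n_0$, with $n_0$ large.

*Separation of the eigenvalues.* Each coefficient of the characteristic polynomial of $\mathcal J^{(n)}/\sqrt K$ is dominated by one term $\gamma_k\varepsilon^{d_k}$. Here $d_k$ is the least total width of a member of $\mathcal L$ with $k$ edges. No three points $(k,d_k)$ are collinear. Collinearity would give an integer relation among the widths with coefficients at most $D$. The relation would be nontrivial, since a 0/1 vector is not a proper convex combination of two distinct 0/1 vectors.

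A side of the lower convex hull from $k$ to $k'$, with slope $s$, therefore gives eigenvalues $\sqrt K\varepsilon^s(w+o(1))$ of $\mathcal J^{(n)}$, where $\gamma_kw^{k'-k}+\gamma_{k'}=0$. These roots $w$ are distinct and nonzero. Consequently the eigenvalues $\zeta_j$ satisfy

$$|\zeta_j-\zeta_{j'}|\ge c\max\{|\zeta_j|,|\zeta_{j'}|\}\qquad(j\ne j').\tag{B4}$$

*Upper bound.* Let $w_\varrho(H)=\prod_{e\in H}(\sqrt K\varepsilon^{s_e}/\varrho)$. Expand the cofactor over permutations. Its terms correspond to paths from $\beta$ to $\alpha$ together with disjoint loops, so for $|\zeta|=\varrho$,

$$|\operatorname{adj}(\zeta-\mathcal J^{(n)})_{\alpha\beta}|\le C\varrho^{D-1}\max_{\mathcal P_\alpha}w_\varrho.$$

Vieta's formulas and the dominance of one term in each coefficient give

$$\prod_j\max\{\varrho,|\zeta_j|\}\ge c\varrho^D\max_{\mathcal L}w_\varrho .$$

For $1\le\varrho<\sqrt K$, take $x=|n|^p/\log(K/\varrho^2)$ in (7). This yields

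$$\frac{\max_{\mathcal P_\alpha}w_\varrho}{\max_{\mathcal L}w_\varrho}\le(K/\varrho^2)^{a_\alpha/2}\le K^{a_\alpha/2}.$$

Choose a radius in $[1,2]$ at distance at least $c$ from every $|\zeta_j|$. Then $e^{t\mathcal J^{(n)}}$ is the Cauchy integral of $e^{t\zeta}(\zeta-\mathcal J^{(n)})^{-1}$ over that circle, plus the residues outside it.

By the last three displays, the circle contributes at most $Ce^{2t}K^{a_\alpha/2}$ to entry $(\alpha,\beta)$. Each residue contributes at most $CK^{a_\alpha/2}$. For this we use the same displays with $\varrho=|\zeta_j|<\sqrt K$, together with (B4) and $\operatorname{Re}\zeta_j<0$. This proves (B1).

*Lower bound.* Let $x$ attain the maximum in (7). It is positive, because invertibility of $J$ gives a member of $\mathcal L$ with $D$ edges. Let $\beta$ be the start of an optimal path, and take $n=\lceil(x\log K)^{1/p}\rceil$. Then $n^p=(x+o(1))\log K$.

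Each coefficient of the cofactor is also dominated by one term. By equivalence of norms on polynomials of degree less than $D$, some real $\zeta\in[N^{2\eta},2N^{2\eta}]$ has

$$|\operatorname{adj}(\zeta-\mathcal J^{(n)})_{\alpha\beta}|\ge c\max_{\mathcal P_\alpha}w_1 .$$

The determinant there is at most $CN^{2D\eta}\max_{\mathcal L}w_1$. Hence

$$\Big|\int_0^\infty e^{-(\zeta-1)t}R^{(n)}_{\alpha\beta}(t)\,dt\Big|\ge K^{a_\alpha/2-o(1)}N^{-2D\eta}.$$

By (B1), the integral over $t>N^{-\eta}$ is smaller than any power of $1/N$. This proves (B2). ∎

### 2. The nonlinear network

Let $T=o(\log N)$ be the observation time, so that $e^{CT}=N^{o(1)}$. Define

$$Z(t)=\max_{\alpha,\beta}\sum_n|z^{(n)}_{\alpha\beta}(t)|,\qquad\tau=\inf\{t:Z(t)>N^{-1/4}\}.$$

Before $\tau$, Lemma 1 gives $|Q^{(n)}|\le CN^{-1/2}$. The solution of (4) is

$$X^{(n)}(t)=R^{(n)}(t)X^{(n)}(0)+\int_0^tR^{(n)}(t-u)\big[(Q^{(n)}+\xi^{(n)})du+dM^{(n)}\big].\tag{B5}$$

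The initial mode has $L^q$ norm $O(N^{-1/2})$. The martingale has jumps of size $1/N$ at total rate at most $DN$. Using (B1), part 1 of Lemma 2, and the Burkholder–Davis–Gundy inequality, we obtain

$$\|X_\alpha^{(n)}(t)\mathbf 1_{t<\tau}\|_q\le K^{a_\alpha/2}N^{-1/2+o(1)},\tag{B6}$$

uniformly in $n$ and $t\le T$. Since $\sum_nf^{(n)}_{\alpha\beta}\le C$ and $\gamma(1+a)<1/2$,

$$\|Z(t)\mathbf 1_{t<\tau}\|_q\le K^{(1+a)/2}N^{-1/2+o(1)}\le N^{-1/4-c},$$

with $c$ independent of $q$. The same bound holds for $Z(0)$.

Apply Markov's inequality on a time grid of mesh $N^{-2}$. Except with probability smaller than any power of $1/N$, we have $Z\le N^{-1/4}/2$ at time zero and at every grid point before $\tau$. With the same kind of exception, each grid interval contains at most $\log N$ updates. One update changes $Z$ by at most $C\sqrt K/N$. Thus $\mathbb P(\tau\le T)$ is smaller than any power of $1/N$.

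We may therefore remove the indicator in (B6), and (3) gives the upper bound. For fixed $n$, using (B3) in place of (B1) gives the last assertion of the theorem.

For the lower bound we may assume $a_\alpha>0$. Take $n$ from (B2), and put

$$h=N^{-\eta},\qquad\mathcal R^2=\sum_\beta\int_0^h|R^{(n)}_{\alpha\beta}(u)|^2du.$$

Conditioning on the past up to $T-h$, in addition to $\Lambda$, can only decrease the mean variance. Under this conditioning, only the integral over $[T-h,T]$ in (B5) remains random.

By part 3 of Lemma 2, its martingale part has $L^2$ norm at least $\mathcal RN^{-1/2-o(1)}$. Its drift part has $L^2$ norm at most $\sqrt h\,\mathcal RN^{-1/2+o(1)}$. Here we used Cauchy–Schwarz and, on the negligible event $\tau\le T$, the bound $|Q^{(n)}+\xi^{(n)}|\le C\sqrt K$. The martingale dominates, so by (B2),

$$\mathbb E\operatorname{Var}(X^{(n)}_\alpha(T)\mid\Lambda)\ge\mathcal R^2N^{-1-o(1)}\ge K^{a_\alpha}N^{-1-(4D+2)\eta-o(1)}.$$

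Since $\eta$ is arbitrary, (3) completes the proof. ∎

### 3. Proof of the Corollary

Every member of $\mathcal P_\alpha$ is a matching. If the narrowest matching of each size lies in $\mathcal L$, the bracket in (7) is never positive, so $a=0$.

Conversely, suppose that the narrowest matching $H$ of some size is not in $\mathcal L$. The least cost of a bipartite matching is a convex function of its size, and genericity makes it strictly convex. Hence $H$ uniquely maximizes $W_x$ over all matchings, for some $x>0$. Let $H_0$ maximize $W_x$ over $\mathcal L$.

Complete $H$ and $H_0$ with dummy self-edges of weight zero at the populations they do not touch, and view them as matchings between sources and targets. The completed $H_0$ is perfect. The symmetric difference consists of alternating cycles, and of paths that begin and end with edges of the completed $H_0$.

Exchanging edges along at least one component increases $W_x(H_0)$. That component cannot be a cycle, by the optimality of $H_0$. The exchange therefore leaves exactly one source and one target unmatched. After the dummy edges are removed, it gives a member of some $\mathcal P_\alpha$. Thus $a>0$. ∎

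## Appendix C: Proof of Correlation Theorem 2

Constants in this appendix may depend on $T$ and $\gamma_0$. Put

$$\Gamma=\sqrt{K^a/N},\qquad b_\alpha=\sum_{\beta<\alpha}(1-r_\beta),\qquad\lambda_\alpha(n)=\max\{1,\sqrt Ke^{-\ell_\alpha|n|^p/2}\}.$$

### 1. Eigenvalues and stability

Without the broad projections, the interaction matrix is block triangular. Its diagonal blocks are negative scalars and one $2\times2$ block with negative trace and positive determinant. It is therefore stable in every mode.

Again write $\varepsilon=e^{-|n|^p/2}$. A union of principal loops covering a set $V$ contributes a positive multiple of $\varepsilon^{\sum_{\alpha\in V}\ell_\alpha}$ to a coefficient of the characteristic polynomial. The only constraint on $V$ is that $D\in V$ implies $D-1\in V$. Terms containing a broad projection are negligible as $|n|\to\infty$.

In the Lorentzian class, the Newton polygon thus has the distinct slopes $\ell_\alpha$, and all leading coefficients are positive. In the Gaussian class, the eigenvalues divided by $\sqrt K\varepsilon^\ell$ approach those of $B$ with its broad entries deleted. In both cases, for $|n|>n_0$ the eigenvalues of $\mathcal J^{(n)}$ can be labeled so that

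$$-\operatorname{Re}\zeta_\alpha\asymp|\zeta_\alpha|\asymp\sqrt K\varepsilon^{\ell_\alpha}.\tag{C1}$$

This is locally uniform in the parameters of each class, including the broad couplings. By continuity in the finitely many remaining modes, stability is an open condition within each class. It holds for sufficiently weak nonzero broad couplings. Any rates $m^0$ are obtained by setting $I=-Jm^0$.

### 2. Weights

We construct weights $\omega_\alpha(n)\ge1$ with the following properties, where $d(n)=e^{-c(|n|-n_*)_+}$.

- **(W1)** $\omega_\alpha(n+n')\le\omega_\alpha(n)\omega_\alpha(n')$.
- **(W2)** $\omega_\beta(n)\sqrt Kf^{(n)}_{\beta\alpha}\le d(n)\lambda_\alpha(n)\omega_\alpha(n)$ for all $\alpha,\beta$.
- **(W3)** $\lambda_1\omega_1\le K^{a/2}e^{-c(n_*-|n|)_+}$, and $\lambda_\alpha\omega_\alpha\le K^{a/2-c}$ for $\alpha>1$.
- **(W4)** $\omega_\alpha(\lceil n_*\rceil)=K^{(a-b_\alpha)/2}$ and $\omega_1(n)\ge e^{c\min\{|n|,n_*\}}$. For fixed $n$, the ratios $\omega_\alpha/\omega_\beta$ are bounded.

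*Lorentzian class.* Let $\bar n=\min\{|n|,n_*\}$ and

$$\omega_\alpha(n)=\prod_{\beta=\alpha}^{D-1}\frac{\sqrt Ke^{-r_\beta\ell\bar n/2}}{\lambda_\beta(\bar n)} .$$

Each factor has a concave logarithm in $\bar n$ that vanishes at zero. For $\alpha<D$, the factor $\beta=D-1$ ensures that $\log\omega_\alpha$ has slope at least $\ell(1-\sum_\beta r_\beta)/2>0$ on $[0,n_*]$. Thus $\log\omega_\alpha$ is concave and nondecreasing in $|n|$. This gives (W1) and (W4).

For $|n|\le n_*$, (W2) follows from the definitions for the principal projections. For the broad ones it follows from $\omega_\beta\le e^{|n|\sum_\alpha\ell_\alpha/2}$ and $\sqrt K\le\lambda_\alpha e^{\ell_\alpha|n|/2}$. Beyond $n_*$ the weights are constant, and $f^{(n)}$ supplies the factor $d(n)$.

For $\alpha\le D-2$, we have $\lambda_\alpha\omega_\alpha=\sqrt Ke^{-r_\alpha\ell\bar n/2}\omega_{\alpha+1}$. Its logarithm also has slope at least $\ell(1-\sum_\beta r_\beta)/2$ on $[0,n_*]$. For $\alpha\ge D-1$, we have $\lambda_\alpha\omega_\alpha\le\sqrt K$. Since $a>1$, (W3) follows.

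*Gaussian class.* Let $\nu=|n|/n_*$ and $\varphi(\nu)=\{\nu\}(1-\{\nu\})$, where braces denote the fractional part. Set

$$\omega_\alpha=K^{\phi_\alpha/2},\qquad\phi_\alpha=(a-b_\alpha)\min\{\nu,1\}+b_\alpha\varphi(\nu).$$

The function $\varphi$ is a concave increasing function of the distance to the nearest integer. It is therefore subadditive, and since $n_*$ divides $N$, (W1) holds. For $\nu\le1$ we have $\phi_\alpha=a\nu-b_\alpha\nu^2$. Property (W4) follows.

For every projection, $r=s_{\beta\alpha}/\ell$ satisfies $r>1/3$ and $r\ge1+b_\alpha-b_\beta$. The second inequality gives (W2) for $\nu\le1$. For $\nu\ge1$, use $\varphi(\nu)\le\nu-1$ to obtain

$$\phi_\beta-\phi_\alpha+1-r\nu^2\le(1-r)\varphi(\nu)-r(\nu^2-1)\le-\big[2r-(1-r)_+\big](\nu-1).$$

The bracket is positive, so (W2) holds there too.

For $\nu\le1$,

$$2\log_K(\lambda_\alpha\omega_\alpha)=a-(1-\nu)(a-1-\nu)-b_\alpha\nu^2 .$$

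For $\nu\ge1$, the left side is at most $a-3b_\alpha/4$. Since $a>2$, (W3) follows.

### 3. A weighted bound on the propagator

Let $\tilde A_{\alpha\beta}=\omega_\alpha(\mathcal J^{(n)}-1)_{\alpha\beta}/\omega_\beta$ and $\tilde R(t)=e^{t\tilde A}$. By (W2), column $\beta$ of $\tilde A$ is $O(\lambda_\beta)$. We claim that

$$\int_0^\infty|\tilde R_{\alpha\beta}(t)|\,dt\le C/\lambda_\alpha.\tag{C2}$$

For $|n|\le n_0$, this follows from stability, as in (B3), and from (W4).

For $|n|>n_0$, (C1) shows that $\tilde A$ has eigenvalues $-\chi_j$ with $\operatorname{Re}\chi_j\asymp|\chi_j|\asymp\lambda_j$. By Cramer's rule, $(\zeta-\tilde A)^{-1}_{\alpha\beta}$ is a sum of terms

$$\pm\frac1{\zeta+\chi_\alpha}\prod_{j\ne\alpha}\frac{(\zeta-\tilde A)_{i_jj}}{\zeta+\chi_j}.$$

Each factor in the product is the Laplace transform of a measure of total variation at most $C$. The first factor is the transform of a function with $L^1$ norm at most $C/\lambda_\alpha$. This proves (C2).

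### 4. Upper bounds and balance

Define

$$Y(t)=\sum_{\alpha,n}d(n)\lambda_\alpha(n)\omega_\alpha(n)\sup_{u\le t}|X^{(n)}_\alpha(u)|,\qquad\tau=\inf\{t:Y(t)>\delta_0\},$$

where $\delta_0\le1$ is a small constant. By (W2),

$$\sum_n\omega_\alpha(n)\sup_{u\le t}|z^{(n)}_{\alpha\beta}(u)|\le Y(t).\tag{C3}$$

Lemma 2 therefore applies with $L=C\log N$. For population 1 it applies with $L=C$, because (W4) gives $|n|\le C\omega_1(n)$ for $|n|=O(\log N)$.

Let

$$V^{(n)}(t)=X^{(n)}(0)+M^{(n)}(t)+\int_0^{t\wedge\tau}\xi^{(n)}du .$$

Part 2 of Lemma 2, Kolmogorov's continuity estimate and the Burkholder–Davis–Gundy inequality give $\|\sup_{t\le T}|V_1^{(n)}|\|_q\le C/\sqrt N$. The other populations obey the same bound with an extra factor $\log N$. By (W3) and $K\ge N^{\gamma_0}$, the variable

$$\Xi=\sum_{\alpha,n}d(n)\lambda_\alpha(n)\omega_\alpha(n)\sup_{t\le T}|V_\alpha^{(n)}(t)|$$

satisfies $\|\Xi\|_q\le C\Gamma$.

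For $t\le\tau$, Eq. (4) gives, mode by mode,

$$X=X^{\rm lin}+R*Q,\qquad X^{\rm lin}=V+R*(\mathcal J-1)V,$$

where $*$ denotes convolution in time. From (C2) and the column bounds on $\tilde A$,

$$\lambda_\alpha\omega_\alpha|X^{\rm lin}_\alpha|\le C\sum_\beta\lambda_\beta\omega_\beta\sup_{u\le T}|V_\beta|,\qquad\lambda_\alpha\omega_\alpha|(R*Q)_\alpha(t)|\le C\sum_\beta\omega_\beta\sup_{u<t}|Q_\beta|.\tag{C4}$$

By (W1), the norm on the left of (C3) is submultiplicative under pointwise products. Lemma 1 thus gives, for $t\le\tau$,

$$\sum_n\omega_\beta(n)\sup_{u<t}|Q_\beta^{(n)}(u)|\le C\min\{Y(t),\delta_0\}^2.\tag{C5}$$

Multiplying (C4) by $d(n)$ and summing yields $Y(\tau\wedge T)\le C\Xi+C\delta_0Y(\tau\wedge T)$. For small $\delta_0$ the last term is absorbed. Hence, for each fixed $q$,

$$\|Y(\tau\wedge T)\|_q\le C\Gamma,\qquad\mathbb P(\tau\le T)\le C\Gamma^q.\tag{C6}$$

By (C4) and (W3), $\|X_D^{\rm lin}(t)\|_q\le C\Gamma$ in every mode. On $\{\tau>T\}$, (C4) and (C5) give $|X_D-X_D^{\rm lin}|\le CY(T)^2$. On the complement we use $|X_D|\le1$, Hölder's inequality and (C6). Therefore

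$$\|X_D(t)-X_D^{\rm lin}(t)\|_2\le C\Gamma^2\tag{C7}$$

in every mode. With (3), this proves the upper bound on $\|C_D(t)\|$.

Take $\mathcal B=\{\tau>T\}$. On this event $|z_{\alpha\beta}|\le1$, by (C3). For the observed configuration, the input computed from an independent row has mean

$$\sum_\beta J_{\alpha\beta}\big[\sqrt K(m_\beta-m_\beta^0)+z_{\alpha\beta}(\theta_i)\big]=O(1)$$

and bounded fourth moment. By Cauchy–Schwarz, the second moment of the actual input, given the record, is at most $C\pi_i(A_i)^{-1/2}$. Appendix A2 gives $\mathbb E\,\pi_i(A_i)^{-1}\le\mathbb E\,2^{\nu_i}=e^T$. This proves the assertions about $\mathcal B$.

### 5. The lower bound

Take $n=\lceil n_*\rceil$. All $\lambda_\alpha$ equal one, so $\tilde A$ is bounded. By (W4), its entries $\tilde A_{\alpha+1,\alpha}$ are bounded away from zero. The entries further below the diagonal come from broad projections and tend to zero. For $0\le u\le1$, the exponential series gives

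$$\tilde R_{D1}(u)=\frac{u^{D-1}}{(D-1)!}\prod_{\alpha<D}\tilde A_{\alpha+1,\alpha}+O(u^D)+o(1),\qquad\tilde R_{D1}'(u)=O(u^{D-2})+o(1).$$

Also $R_{D\beta}=K^{(a-b_\beta)/2}\tilde R_{D\beta}$.

Fix a small $h\le1$. Given $\Lambda$ and the past up to $t-h$, the random part of $X_D^{\rm lin}(t)$ is

$$\sum_\beta\int_{t-h}^tR_{D\beta}(t-u)\big[dM_\beta^{(n)}+\xi^{(n)}_\beta\mathbf 1_{u<\tau}\,du\big].$$

For small $\kappa$, (C6) gives $\mathbb P(\tau\le T)\le e^{-T}/2$. Part 3 of Lemma 2 and orthogonality then show that the martingale has $L^2$ norm at least $c\Gamma h^{D-1/2}$.

Integration by parts and part 2 of Lemma 2 bound the $L^2$ norm of the drift from $\beta=1$ by $C\Gamma h^{D-1/4}+o(\Gamma)$. The drift from $\beta>1$ is $O(\Gamma K^{-c}\log N)=o(\Gamma)$.

Choose $h$ so small that the martingale dominates. The conditional standard deviation of $X_D^{\rm lin}(t)$ then has $L^2$ norm at least $c\Gamma$. By (C7),

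$$\big[\mathbb E\operatorname{Var}(X^{(n)}_D(t)\mid\Lambda)\big]^{1/2}\ge c\Gamma-C\Gamma^2\ge c\Gamma/2$$

once $\kappa$ is small enough. The term $A_D/N$ in (3) is $o(\Gamma^2)$, which completes the proof. ∎

## Appendix D: Networks with 0/1 connections

Let $K\le N^{1/4}$. Couple each Bernoulli contact with a Poisson variable of the same mean, independently across pairs, so that they differ with probability at most $(P_{ij}^{\alpha\beta})^2$. A Bernoulli row then differs from its Poisson partner with probability $O(K^2/N)$. The fraction of mismatched rows has $L^q$ norm $O(K^2/N)=O(N^{-1/2})$.

Run the Bernoulli network, and let $\pi_i$ be the joint law of the two rows of neuron $i$. Each update still reveals one bit about one such pair. Lemma 3 therefore holds for test functions of the Poisson row, with $U_i$ preceded by the orthogonal projection onto those functions.

Replacing the Poisson response by the Bernoulli response changes $\xi^{(n)}$ by at most the fraction of mismatched rows, at all times. For a neuron that has not been updated, it changes the flip probability by $O(K^2/N)$. All three parts of Lemma 2 are thus preserved.

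The input from an independent Bernoulli row has the same mean as in the Poisson case and a bounded fourth central moment. Appendices B and C therefore apply unchanged. ∎
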